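# An Accuracy–Conditioning Barrier for Square One-Sided QBX Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct solver of Fikl and Klöckner inverts a square Quadrature by Expansion (QBX) matrix, in which one grid carries the unknowns and also computes the expansion coefficients. We show that accurate quadrature forces such matrices to be ill conditioned, for the Laplace kernel with a fixed expansion order and centers on one side of the boundary. Suppose that the radii are comparable to a small number $r$, that the weights are consistent on panels of size $O(r)$, and that the rule reproduces Gauss's law (Cauchy's formula in the plane) with a small error $\delta$ throughout the layer of centers. On any smooth closed curve, for arbitrary nodes and signed weights, the single-layer matrix then has a singular value at most $r\delta^{1/2}$, up to a power of $\log(1/\delta)$. The exponent is optimal. On smooth closed surfaces, with positive weights, equal radii and $r\le\log^{-15}(1/\delta)$, the loss is strictly larger: the bound holds with every exponent below $0.5219\ldots$. On the circle and the sphere, with positive weights of the correct sum and interior centers of equal radii, we obtain an order barrier. A fixed-order scheme with the natural condition number $O(1/h)$, where $h$ is the mean node spacing, is at most first-order accurate.

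## 1 Introduction

Boundary integral methods turn elliptic boundary value problems into dense linear systems. A fast direct solver replaces the system matrix $A$ by a compressed matrix $A_\epsilon$, so its compression error can be amplified by $\|A^{-1}\|$. Fikl and Klöckner [1] constructed such a solver for QBX [2]. QBX usually computes its coefficients on a finer grid than the one that carries the unknowns. To obtain a square matrix without interpolation factors, [1, §3.4] uses a single grid for both purposes. The single-layer solution errors reported there exceed the tolerance by a factor attributed to conditioning [1, §5.3], and convergence is obtained by adding nodes to that same grid [1, Appendix A]. We ask how much could be gained from better nodes, weights and radii.

The truncation and quadrature errors of QBX are well understood [3, 4], and its damping of high frequencies was already noted in [2, §3.5]. The flat frequency response appears in [5]. Wind-Andersen [6] computes it on the circle and the sphere, and proves stability of the two-sided double layer with exact coefficients. The closest work is that of Xiang [7], who analyzes the square one-sided combined-field matrix for the trapezoidal rule on analytic curves, at a fixed ratio of radius to spacing. For that rule, a square-root relation between the aliasing error and the minimum of the symbol can be read off from [7, (3.3)]. These analyses use exact integration or equispaced grids, and do not exclude a better rule. Our bounds apply to whole classes of rules, in the spirit of the impossibility theorems for interpolation in [8, 9].

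Our results, under the assumptions of Section 2 unless stated otherwise, are these.

- On curves, quadrature error $\delta$ forces a singular value of order at most $r\delta^{1/2}$ for the single layer and $\delta^{1/2}$ for the one-sided double layer, up to logarithms (Theorem 1). The weights may be signed and the radii may vary by a bounded factor. The trapezoidal rule on a circle attains the exponent.
- On surfaces, for positive weights, equal radii and $r\le\log^{-15}(1/\delta)$, the single-layer bound holds with every exponent below $2/j_1=0.5219\ldots$, where $j_1$ is the first positive zero of the Bessel function $J_1$ (Theorem 2). Panelwise oversampling by a fixed factor $m$ still leaves every exponent below $2/(j_1\sqrt m)$.
- On the circle and the sphere, for positive weights of the correct sum and interior centers of equal radii, we bound the condition number using only the nodal error for the constant density (Theorem 3). As $r\to0$, keeping the natural conditioning costs asymptotically at least $7.5$ expansion orders per digit gained beyond first order on the circle, and $8.6$ on the sphere. The constant for the circle is attained.

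Section 2 fixes the setting. Sections 3 and 4 treat curves and surfaces. Section 5 contains the order barrier and the extremal examples, and Section 6 returns to the direct solver.

## 2 Preliminaries

### 2.1 Square QBX Matrices

Let $\Sigma\subset\mathbb R^d$ be a smooth, closed, connected, embedded curve ($d=2$) or surface ($d=3$). The Green function is $G(z,y)=-\frac1{2\pi}\log|z-y|$ or $\frac1{4\pi}|z-y|^{-1}$, and $\mathcal S$ is the single-layer operator. Fix one side of $\Sigma$, and let $\nu$ be the unit normal pointing to that side.

A scheme consists of nodes $x_1,\dots,x_n\in\Sigma$, nonzero real weights $w_j$, centers $c_i=x_i+r_i\nu_i$ and an order $p\ge0$. For $u$ harmonic near $c_i$, the local expansion evaluated at $x_i$ is
$$\mathcal T_iu=\sum_{k=0}^p\frac1{k!}\big((x_i-c_i)\cdot\nabla\big)^ku(c_i).$$
The single-layer and one-sided double-layer matrices are
$$A_{ij}=w_j\,\mathcal T_i[G(\cdot,x_j)],\qquad A^{\rm dl}_{ij}=w_j\,\mathcal T_i[\partial_{\nu_j}G(\cdot,x_j)].$$
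We use the discrete $L^2(\Sigma)$ norm $\|\sigma\|^2=\sum_j|w_j||\sigma_j|^2$. For a function $f$, $\|f\|$ means the norm of its nodal values. The smallest singular value in this norm is denoted by $s(A)$. It differs from the Euclidean one by at most the factor $(\max|w_j|/\min|w_j|)^{1/2}$.

**Definition 1.** Fix $\Lambda\ge1$. A scheme has *scale $r$* if $r\le r_i\le\Lambda r$ and $\Sigma$ is partitioned into panels $P$ of diameter at most $\Lambda r$ with
$$\Big|\sum_{x_j\in P}w_j-|P|\Big|\le\Lambda r|P|,\qquad\sum_{x_j\in P}|w_j|\le\Lambda|P|.$$

The number and the positions of the nodes in a panel are unrestricted. The definition implies that a ball of radius $u\ge r$ carries absolute weight at most $Cu^{d-1}$, and that
$$\Big|\sum_jw_jf(x_j)-\int_\Sigma f\,dS\Big|\le C\sum_P|P|\Big(\operatorname*{osc}_Pf+r\sup_P|f|\Big).\tag{1}$$
Constants $C,c>0$ depend only on $\Sigma$ and on the parameters declared fixed.

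### 2.2 Quadrature Error

QBX places its centers where the underlying rule is accurate. We measure this by the usual test, the double-layer potential of the constant density. For $d=3$, set
$$\mathcal E(z)=\sum_jw_j\,\partial_{\nu_j}G(z,x_j)-\int_\Sigma\partial_{\nu_y}G(z,y)\,dS_y .$$
For $d=2$, we identify $\mathbb R^2$ with $\mathbb C$ and include the harmonic conjugate:
$$\mathcal E(z)=\frac1{2\pi}\Big(\sum_j\frac{w_j\nu_j}{z-x_j}-\int_\Sigma\frac{\nu(y)}{z-y}\,dS_y\Big).$$
In both cases the integral is constant on each side of $\Sigma$. Throughout, $\delta$ is a bound for $|\mathcal E|$ and $L=\log(1/\delta)$.

## 3 Estimates on Curves

**Theorem 1.** *Let $d=2$, and fix $\Lambda$ and $p$. Consider a scheme of scale $r$. Let $\rho:\Sigma\to[r,\Lambda r]$ be $\Lambda$-Lipschitz with $\rho(x_i)\le r_i$, and suppose that*
$$|\mathcal E(x+\rho(x)\nu(x))|\le\delta\qquad\text{for all }x\in\Sigma .$$
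*If $r$ and $\delta$ are below constants depending only on $\Sigma,\Lambda,p$, then*
$$s(A)\le C\,r\,\delta^{1/2}L^{2p+2},\qquad s(A^{\rm dl})\le C\,\delta^{1/2}L^{2p+2}.$$

The proof rests on a dimension count. The rows of $A$ are real parts of holomorphic functions. Products of holomorphic functions integrate to zero, so an accurate rule makes these functions nearly isotropic for a nondegenerate bilinear form on $\mathbb C^n$. An isotropic subspace has dimension at most $n/2$. We gain one further dimension, after which the real parts cannot fill $\mathbb R^n$.

### 3.1 A Separating Contour

Let $x(s)$ be the arc-length parametrization. Let $Z$ be the closed side of the curve $x+\rho\nu$ that does not meet $\Sigma$. It contains all the centers. Define the contour $\gamma$ by
$$z(s)=x(s)+\big(\rho(x(s))-rL^{-2}\big)\,\nu(x(s)),$$
and let $\Omega$ be the closed side of $\gamma$, on the Riemann sphere, that contains $\Sigma$. Since $\rho$ is Lipschitz,
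$$\operatorname{dist}(c_i,\Omega)\ge c\,rL^{-2}.\tag{2}$$

**Lemma 1.** $|\mathcal E|\le C\delta$ *on $\gamma$.*

*Proof.* The maximum principle gives $|\mathcal E|\le\delta$ on $Z$, and (1) gives $|\mathcal E|\le C$ at distance at least $r/2$ from $\Sigma$. We use Beurling's estimate [14, §III.9]. It states that if a closed set contains a path from the center of a disc of radius $R$ to its boundary circle, then in the complement of that set the circle has harmonic measure at most $C(u/R)^{1/2}$ at points within distance $u$ of the center.

For $z\in\gamma$, apply this to $Z$ and the disc of radius $r/4$ about a nearest point of $Z$. The harmonic measure at $z$ is at most $C/L$. Since $\log|\mathcal E|$ is subharmonic, $|\mathcal E(z)|\le C\delta^{1-C/L}\le C'\delta$. ∎

### 3.2 Nearly Isotropic Spaces

Fix a point $z_0$ inside $\Sigma$. Put $\zeta(y)=y-z_0$ for exterior centers and $\zeta(y)=1/(y-z_0)$ for interior centers. Then $\zeta$ is holomorphic on $\Omega$, and $|\zeta|$ and $|\zeta'|$ are comparable to $1$ on $\Sigma\cup\gamma$. Define
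$$\mathcal I(f)=\sum_jw_j\nu_j\zeta'(x_j)f(x_j).$$
Let $f$ be holomorphic on $\Omega$. Inserting Cauchy's formula for $f\zeta'$ gives the classical remainder representation $\mathcal I(f)=\pm i\oint_\gamma f\zeta'\mathcal E\,dz$ (see, e.g., [10]). For interior centers we use here that $f\zeta'=O(|y|^{-2})$, so that $\oint_\gamma f\zeta'\,dz=0$. By Lemma 1 and (1),
$$|\mathcal I(f)|\le C\delta\|f\|_{L^1(\gamma)},\qquad|\mathcal I(1/\zeta)|=2\pi+O(r).\tag{3}$$

**Lemma 2.** *There is $c_0>0$ with the following property. Let $\mathcal F$ be a complex vector space of functions holomorphic on $\Omega$, on which $\|f\|_{L^2(\gamma)}\le Y\|f\|$. If $Y\ge1$ and $\delta Y^2\le c_0$, then $\dim\mathcal F\le n/2-1$.*

*Proof.* Let $g=\alpha/\zeta+f$ with $\alpha\in\mathbb C$ and $f\in\mathcal F$. By Cauchy–Schwarz, $|\mathcal I(g)|\le C\|g\|$. Hence (3) and the triangle inequality give
$$|\alpha|\le C\|g\|+C\delta Y\|f\|,\qquad\|f\|\le\|g\|+C|\alpha| .$$
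For small $c_0$ it follows that $|\alpha|+\|f\|\le C\|g\|$. Thus $\|g\|_{L^2(\gamma)}\le CY\|g\|$, and the nodal values of these functions form a subspace $\mathcal M\subset\mathbb C^n$ of dimension $\dim\mathcal F+1$. Since $\zeta g$ is holomorphic on $\Omega$, (3) yields
$$|\mathcal I(\zeta^2vv')|\le C\delta Y^2\|v\|\,\|v'\|\qquad(v,v'\in\mathcal M).\tag{4}$$

Let $u_j$ be the unimodular phase of $w_j\nu_j\zeta'(x_j)\zeta(x_j)^2$, and set $(Jv)_j=\overline{u_jv_j}$. The map $J$ is a conjugate-linear isometric involution, and $\mathcal I(\zeta^2v\,Jv)\ge c\|v\|^2$. If $\dim\mathcal M>n/2$, there is a nonzero $v\in\mathcal M\cap J\mathcal M$. Taking $v'=Jv$ in (4) gives $c\le C\delta Y^2$, which is false for small $c_0$. ∎

### 3.3 From Holomorphic Rows to Singular Values

Since $\Omega$ is simply connected and omits $c_i$, the function
$$F_i(y)=-\log\Big(1-\frac{\zeta(y)}{\zeta(c_i)}\Big)+\sum_{k=1}^p\frac1k\Big(\frac{x_i-c_i}{y-c_i}\Big)^k$$
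has a holomorphic branch on $\Omega$. Expanding the logarithm in $G$ gives
$$2\pi\,\mathcal T_i[G(\cdot,y)]=\operatorname{Re}F_i(y)-\begin{cases}\log|c_i-z_0|&\text{(exterior centers)},\\ \log|y-z_0|&\text{(interior centers)}.\end{cases}\tag{5}$$
Write $B=L^{2p+2}$, and $F_a=\sum_ia_i|w_i|F_i$ for $a\in\mathbb C^n$.

**Lemma 3.** $\|F_a'\|_{L^2(\gamma)}\le CB\|a\|$ *and* $\|F_a\|_{L^2(\gamma)}\le C(\|F_a\|+rB\|a\|)$.

*Proof.* If $x(s)$ and $x_j$ share a panel, join $z(s)$ to $x_j$ by following $\gamma$ and then the normal at $x_j$. For a suitable $C_0$, this path lies in $\Omega$, has length at most $C_0r$, and stays within $C_0r$ of $x(s)$. Define
$$F_a^*(s)=\sup\{|F_a'(y)|:\ y\in\Omega,\ |y-x(s)|\le C_0r\}.$$
For such $y$,
$$F_i'(y)=\frac1{c_i-y}\sum_{k=0}^p\Big(\frac{x_i-c_i}{y-c_i}\Big)^k+O(1).$$
By (2), this is $O(B/r)$. Write $x_i=x(s_i)$, and take differences of parameters in $[-|\Sigma|/2,|\Sigma|/2)$. If $u=s-s_i$ exceeds a large multiple of $r$ in modulus, Taylor's formula gives $F_i'(y)=-1/(x'(s)u)+O(1+r/u^2)$.

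Let $k_r(u)=u^{-1}\mathbf 1_{|u|>r}$. The two estimates show that, whenever $|s'-s_i|\le r$,
$$F_i'(y)=-\frac{k_r(s-s')}{x'(s)}+O(B)\Big(1+\frac r{r^2+(s-s')^2}\Big).$$
Average over these $s'$, multiply by $a_i|w_i|$, and sum over $i$. Both kernels define convolutions that are bounded on $L^2$ uniformly in $r$. Indeed, the Fourier coefficients of $k_r$ are bounded sine integrals, and the second kernel has bounded integral. They act on the function $(2r)^{-1}\sum_ia_i|w_i|\mathbf 1_{|s'-s_i|\le r}$ and on its analogue with $|a_i|$. By Cauchy–Schwarz, both functions have $L^2$ norm at most $C\|a\|$. Hence $\|F_a^*\|_{L^2}\le CB\|a\|$, which implies the first claim.

For $x(s)\in P$, integration along the path gives
$$|F_a(z(s))|\le\min_{x_j\in P}|F_a(x_j)|+C_0rF_a^*(s).$$
Squaring, integrating and using $|P|\le2\sum_{x_j\in P}|w_j|$ proves the second claim. ∎

*Proof of Theorem 1.* Define $T:\mathbb C^n\to\mathbb C^n$ by $(Ta)_j=F_a(x_j)$. Put $\lambda=C_1rB\delta^{1/2}$, and let $V$ be the span of the right singular vectors of $T$ with singular values above $\lambda$. By Lemma 3, the space $\{F_a:a\in V\}$ satisfies the norm bound of Lemma 2 with $Y=C(1+C_1^{-1}\delta^{-1/2})$. For large $C_1$ and small $\delta$ we have $\delta Y^2\le c_0$, so $\dim V\le n/2-1$.

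Therefore $T$ is within $\lambda$ of a matrix of rank at most $n/2-1$. Its entrywise real part is within $\lambda$ of a matrix of rank at most $n-2$. By (5), the adjoint of $2\pi A$ equals $\operatorname{diag}(\operatorname{sgn}w_j)\operatorname{Re}T$ plus a matrix of rank at most one. It is thus within $\lambda$ of a singular matrix, and $s(A)\le\lambda/2\pi$.

For $A^{\rm dl}$, repeat the argument with $(Ta)_j=\nu_jF_a'(x_j)$, the threshold $\lambda=C_1B\delta^{1/2}$ and the space $\{F_a':a\in V\}$. Use the first bound of Lemma 3 and the normal derivative of (5). ∎

## 4 Estimates on Surfaces

The next result is local. It needs accuracy only near one point of $\Sigma$.

**Theorem 2.** *Let $d=3$. Fix $\Lambda$, $p$, $H>0$, $m\ge1$ and*
$$0<\theta<\frac2{j_1H\sqrt m}.$$
*There are $M,\delta_0>0$ with the following property. Consider a scheme of scale $r$ with positive weights. Suppose that $\delta\le\delta_0$ and $r\le L^{-15}$, and that for some $x_0\in\Sigma$,*
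$$|\mathcal E(z)|\le\delta\quad\text{for all $z$ on the side of the centers with }\operatorname{dist}(z,\Sigma)\ge Hr,\ |z-x_0|\le Mr.$$
*Then there is $\sigma\ne0$, supported within $Mr$ of $x_0$, with*
$$\|A\sigma\|\le r\delta^\theta\|\sigma\|.$$
*On each panel, $\sigma$ may be required to lie in any prescribed subspace whose dimension is at least $1/m$ times the number of nodes of that panel.*

If all radii equal $r$ and $|\mathcal E|\le\delta$ on the surface $x+r\nu(x)$, the maximum principle allows $H=1$. The square matrix corresponds to $m=1$. Larger $m$ describes densities interpolated panel by panel from a coarser grid.

For the proof, dilate space by $1/r$, put $x_0$ at the origin, and let $\nu(x_0)=(0,0,1)$. Write points as $(x',x_3)$. Panels now have diameter at most $\Lambda$, and the radii lie in $[1,\Lambda]$. Within distance $c/r$ of the origin, $\Sigma$ is a graph with
$$|x_3|\le Cr|x'|^2,\qquad|\nu(x)-\nu(0)|\le Cr|x'|,\qquad dS=(1+O(r^2|x'|^2))\,dx'.\tag{6}$$
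The word "above" refers to this graph. The dilation leaves $\mathcal E$ and (1) unchanged and divides $A$ by $r$. All terms $o(1)$ are uniform over the admissible schemes as $\delta\to0$.

### 4.1 Accuracy Requires Many Nodes

We prove a local, approximate form of Yudin's bound for spherical designs [11]. The auxiliary function in Step 3 is his, in a Euclidean form familiar from sphere packing [12].

**Lemma 4.** *Fix $0<\varepsilon<1$ and $\ell\ge1$, and put $t=(1-\varepsilon)L/H$. If $M$ is large enough, at least $(1-o(1))\,\ell^2t^2/(\pi j_1^2)$ nodes lie above $Q=[-\ell/2,\ell/2]^2$.*

*Proof.* **Step 1: extrapolating the error to the surface.** Put $H_1=(1+\varepsilon/4)H$. Choose $D>H_1$ with $-D\log(1-H_1/D)\le(1+\varepsilon/3)H$, and let $N=\lfloor(1-\varepsilon/2)DL/H\rfloor$.

For $y\in\mathbb R^2$ with $|y|\le\ell+1$, we have $|\mathcal E|\le\delta$ on the ball of radius $D-H_1$ about $c=(y,D)$, provided $M\ge2D+\ell+1$. If a harmonic function is bounded by $\delta$ on a ball of radius $R$, its homogeneous Taylor term of degree $k$, evaluated at distance $u$ from the center, is at most
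$$(2k+1)\,\delta\,(u/R)^k.\tag{7}$$
Hence the Taylor polynomial of $\mathcal E$ of degree $N$ about $c$, evaluated at $(y,0)$, is at most $(N+1)^2\delta^{\varepsilon/6}=o(1)$ in modulus. With $\mu=\sum_jw_j\delta_{x_j}$, this reads
$$\int_\Sigma\nu\cdot\nabla g\,(d\mu-dS)=o(1),\qquad g(x)=\frac1{4\pi}\sum_{k=0}^N\frac{D^kP_k(\cos\vartheta)}{|x-c|^{k+1}},\tag{8}$$
where $\vartheta$ is the angle between $x-c$ and $(0,0,-1)$.

**Step 2: flattening.** The function $g$ is harmonic, and $|g|\le CN/|x-c|$ for $|x-c|\ge D(1-2/N)$. Interior estimates on balls of radius $|x-c|/N$ give
$$|\nabla^ag(x)|\le C\Big(\frac N{1+|x|}\Big)^{a+1}\qquad\big(a=1,2,\quad|x-c|\ge D(1-1/N)\big).$$
Let $\psi(x')$ be a cutoff with gradient $O(L^{-5})$ that equals $1$ for $|x'|\le L^5$ and $0$ for $|x'|\ge2L^5$. Extend it by zero to the rest of $\Sigma$.

By (1), and because $r\le C/|x|$ on $\Sigma$, the part of (8) weighted by $1-\psi$ is $O(N^3L^{-5})=o(1)$. In the part weighted by $\psi$, replace $x$, $\nu$ and $dS$ by $(x',0)$, $\nu(0)$ and $dx'$. The heights involved are $O(L^{-5})$, so the derivative bounds apply. By (6), the change is $O(rN^3L^{10})=o(1)$.

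Let $\mu'$ be the projection of the nodal measure on the graph, and let $\eta=\psi\,(\mu'-dx')$. The flat double-layer kernel at height $z_3$ has Fourier transform $\frac12e^{-z_3|\xi|}$. We have therefore shown that
$$K_N*\eta(y)=o(1)\quad(|y|\le\ell+1),\qquad\text{where }\ \widehat{K_N}(\xi)=e^{-D|\xi|}\sum_{k=0}^N\frac{(D|\xi|)^k}{k!}.$$
The total variation of $\eta$ is $O(L^{10})$, and $K_N*\eta=O(L^{12})$ everywhere. Chernoff's bound for the Poisson law gives $0\le1-\widehat{K_N}\le e^{-cN}$ for $|\xi|\le(1-2\varepsilon/3)L/H$.

Fix a Schwartz function $\chi\ge0$ with $\int\chi^2=1$ and spectrum in the disc of radius $\varepsilon/6$. Put $\chi_y(x')=\chi(t(x'-y))$ for $|y|\le\ell$. Let $\varphi$ be either $\chi_y^2$, or $\chi_ye^{-i\xi\cdot x'}$ with $|\xi|\le t$. Its spectrum lies in the frequency range above, so
$$\int\varphi\,d\eta=\int\varphi\,(K_N*\eta)\,dx'+O(L^{10}e^{-cN}).$$
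Moreover $\|\varphi\|_{L^1}=O(t^{-2})$, and the integral of $|\varphi|$ over $|x'-y|>1$ decays faster than any power of $L$. Writing $\tilde w_j=\psi(x_j')w_j$, we obtain
$$\sum_j\tilde w_j\varphi(x_j')=\int\varphi\,dx'+o(t^{-2}).\tag{9}$$

**Step 3: counting.** Let $b$ be the indicator of the disc $|x'|\le j_1/t$, whose area is $a=\pi j_1^2/t^2$. Let $f=(J_0(t|x'|)-J_0(j_1))\,b$. Then $f\ge0$, $f$ is $C^1$, and $(\Delta+t^2)f=t^2|J_0(j_1)|\,b$. Consequently $F=f*b/\int f$ satisfies
$$F\ge0,\qquad F(0)=1,\qquad\hat F\le a,\qquad\hat F(\xi)\le0\ \text{ for }|\xi|\ge t .$$
Positivity of the weights, (9) and Plancherel's theorem now give
$$\sum_j\tilde w_j^2\chi_y(x_j')^2\le\frac1{(2\pi)^2}\int\hat F(\xi)\Big|\sum_j\tilde w_j\chi_y(x_j')e^{-i\xi\cdot x_j'}\Big|^2d\xi\le(1+o(1))\,at^{-2}.$$
Also, by (9), $\sum_j\tilde w_j\chi_y(x_j')^2=(1+o(1))t^{-2}$.

Integrate the first relation in $y$ over $Q$ enlarged by $t^{-1/2}$, and the second over $Q$ shrunk by $t^{-1/2}$. Since $\chi$ decays rapidly, the nodes above $Q$ satisfy
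$$\sum w_j^2\le(1+o(1))\,a\ell^2,\qquad\sum w_j\ge(1-o(1))\,\ell^2 .$$
By Cauchy–Schwarz, there are at least $(1-o(1))\ell^2/a$ of them. ∎

### 4.2 Many Nodes Give a Small Singular Value

We now cancel all frequencies up to a level $k$, using essentially the Nyquist–Landau number of conditions [13].

*Proof of Theorem 2.* Choose $\theta'>\theta$ and $\varepsilon>0$ so that $\omega=2(1-\varepsilon)/(j_1H\sqrt m\,\theta')$ exceeds $1$. Let $K\ge\Lambda$ be an integer to be fixed below, and put
$$k=\theta'L,\qquad\ell=K^2,\qquad\ell'=\ell+6K.$$
By Lemma 4, the admissible densities on the panels that contain a node above $Q$ form a space of dimension at least $(1-o(1))\,\omega^2\ell^2k^2/4\pi$. These panels lie above the concentric square $Q'$ of side $\ell+2K$. Divide $Q'$ into $(K+2)^2$ squares of side $K$.

We impose two sets of conditions on the charges $q_j=w_j\sigma_j$.

1. Above each small square, all multipole moments of degree less than $\lceil2k\rceil$ about its center vanish.
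2. For every $\xi\in(2\pi/\ell')\mathbb Z^2$ with $|\xi|\le k$, we have $\sum_jq_je^{-i\xi\cdot x_j'+|\xi|x_{j,3}}=0$.

The conditions for $\xi$ and $-\xi$ are conjugate. The number of real conditions is therefore at most
$$(1+o(1))\,\frac{\ell^2k^2}{4\pi}\Big[\frac{16\pi(K+2)^2}{K^4}+\Big(1+\frac6K\Big)^2\Big].$$
Fix $K$ so that the bracket is less than $\omega^2$. Then take $M\ge\ell'$ large enough for Lemma 4. For small $\delta$ there is a nonzero solution $\sigma$. Normalize it by $\sum|q_j|=1$, and let $U=\sum_jq_jG(\cdot,x_j)$.

We claim that
$$|U(z)|\le Ce^{-k}(1+|z|)^{-3}\quad\text{if }\operatorname{dist}(z,Q')\ge2K\ \text{ or }\ z_3\ge1-2/k.\tag{10}$$
In the first case, every charge lies within distance $K$ of the center of its square. The claim follows from condition 1, the multipole expansion and $2^{-2k}\le e^{-k}$.

Now suppose that $\operatorname{dist}(z,Q')<2K$ and $z_3\ge1-2/k$. The integrable function $U(\cdot,z_3)$ has Fourier transform
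$$\frac{e^{-|\xi|z_3}}{2|\xi|}\sum_jq_je^{-i\xi\cdot x_j'+|\xi|x_{j,3}}.$$
This tends to zero at $\xi=0$, since the total charge and dipole moment vanish. Poisson summation, condition 2 and $|x_{j,3}|\le1/k$ give
$$\Big|\sum_{v\in\ell'\mathbb Z^2}U(z'+v,z_3)\Big|\le C\sum_{\xi\in(2\pi/\ell')\mathbb Z^2,\ |\xi|>k}\frac{e^{-(1-3/k)|\xi|}}{|\xi|}\le Ce^{-k}.$$
The terms with $v\ne0$ fall under the first case and sum to $O(e^{-k})$. This proves (10).

By (6), every center at bounded distance from the origin has height at least $1-1/k$. So (10) holds on the ball of radius $1/k$ about every center, and (7) gives
$$|\mathcal T_iU|\le Ck^pe^{-k}(1+|x_i|)^{-3}.$$
Since $\sum_iw_i(1+|x_i|)^{-6}\le C$ and $1=\sum|q_j|\le C\|\sigma\|$, undoing the dilation yields $\|A\sigma\|\le Crk^pe^{-k}\|\sigma\|$. For small $\delta$, this is at most $r\delta^\theta\|\sigma\|$. ∎

## 5 An Order Barrier and Extremal Examples

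On the circle and the sphere, the hypothesis on $\mathcal E$ can be replaced by the observed error at the nodes, and no panel condition is needed. On the unit circle we add $1/2\pi$ to $G$. This is equivalent to rescaling the circle to radius $1/e$, and it removes the null vector of $\mathcal S$. Then $\mathcal S1=1$ in both dimensions. Set
$$h=2/n,\quad\theta_2=1/2\quad(d=2),\qquad h=n^{-1/2},\quad\theta_3=2/j_1\quad(d=3),$$
and $\Phi(x)=x-1-\log x$. Restricted to the first $n$ harmonics, $\mathcal S$ has a condition number of order $1/h$.

**Theorem 3.** *Let $\Sigma$ be the unit circle or sphere. Take any $n$ nodes, positive weights with sum $|\Sigma|$, and interior centers with a common radius $r\le1/2$. Define $\tau$ by $\max_i|(A\mathbf 1)_i-1|=h\tau$. Let $\kappa$ be the condition number of $A$ in any operator norm.*

*(a) Fix $p$ and $0<\theta<\theta_d$. If $n$ is large enough and $\tau$ is small enough, then $\kappa\ge h^{-1}\tau^{-\theta}$.*

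*(b) Along any sequence of schemes with $n\to\infty$, $r\to0$, $\tau\to0$ and $\kappa=O(1/h)$,*
$$p\ge(1-o(1))\,\frac{\log(1/\tau)}{\Phi(1/\theta_d)} .$$

In particular, if $p$ is fixed and $\kappa=O(1/h)$, the error is at least $ch$, even for the constant density.

### 5.1 Proof of the Order Barrier

Let $Z_l$ be $\cos l\vartheta$ or $P_l(\cos\vartheta)$, where $\vartheta$ is the angle between two points. Put $a_0=1$ and $a_l=l^{d-3}$ for $l\ge1$. Let $v_j=w_j/|\Sigma|$. Expanding the radial factor $u^l$ about $u=1-r$ gives, as in [6, §3],
$$A_{ij}=v_j\sum_{l\ge0}a_l\phi_lZ_l(x_i,x_j),\qquad\phi_l=\mathbb P\{\operatorname{Bin}(l,r)\le p\}.$$
The sequence $\phi_l$ is nonincreasing, and
$$\phi_l\ge(1-r)^l,\qquad\phi_{k+l}\le\phi_k\phi_l,\qquad\sum_l\phi_l=(p+1)/r.$$
Fix $0<\varepsilon<1$, and set $N=\lceil(1+\varepsilon)/(\theta_dh)\rceil$ and $k=\lfloor(1-\varepsilon)/h\rfloor$. We show that, for large $n$,
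$$\phi_N\le C\tau,\qquad\frac1{h\kappa}\le C\,\frac{p+1}{kr}\,\phi_k,\tag{11}$$
where $C$ depends only on $\varepsilon$.

*The error.* The numbers $b_l=\sum_{i,j}v_iv_jZ_l(x_i,x_j)$ are nonnegative. Averaging the nodal errors with weights $v_i$ gives $\sum_{l\ge1}a_l\phi_lb_l\le h\tau$.

Let $\vartheta_0$ be the first positive critical point of $Z_N$. Form $F$ as in Step 3 of Lemma 4, with $b=\mathbf 1_{\vartheta\le\vartheta_0}$ and $f=(Z_N-Z_N(\vartheta_0))\,b$. Then $F\ge0$, $F(0)=1$ and $F=\sum_ld_l\hat F_lZ_l$, where $d_l$ is the dimension of the harmonics of degree $l$. As before, $\hat F_l\le\hat F_0$, and $\hat F_l\le0$ for $l\ge N$.

The coefficient $\hat F_0$ is the normalized measure of the cap. It equals $1/N$ on the circle. On the sphere it is asymptotic to $j_1^2/4N^2$, because $N\vartheta_0\to j_1$ [15, Theorem 8.1.2]. Thus $\hat F_0\le1/((1+\varepsilon)n)$ for large $n$, and
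$$\frac1n\le\sum_iv_i^2\le\sum_{i,j}v_iv_jF(x_i,x_j)\le\hat F_0\Big(1+\sum_{1\le l<N}d_lb_l\Big).$$
The last sum is therefore at least $\varepsilon$. Since $d_l\le2Na_l$ for $1\le l<N$, we get $h\tau\ge\varepsilon\phi_N/2N$. This is the first inequality in (11).

*The condition number.* In the weighted inner product, every term of the expansion of $A$ is positive semidefinite. The largest eigenvalue of $A$ is at least $1$. The terms with $l<k$ have total rank at most $(1-\varepsilon)n$. The remaining terms have trace
$$\sum_{l\ge k}a_l\phi_l\le a_k\phi_k(p+1)/r.$$
The smallest eigenvalue is at most this trace divided by $\varepsilon n$. Since $a_k/n\le Ch/k$, the second inequality in (11) follows.

*Part (a).* Put $u=-k\log(1-r)$, so that $kr\le u\le2kr$. By (11), $e^{-u}\le(C\tau)^{k/N}$. For $u\ge1$ we have $\phi_k\le C_pu^pe^{-u}$. Choose $\varepsilon$ so that $\lim k/N=\theta_d(1-\varepsilon)/(1+\varepsilon)$ exceeds $\theta$. Then (11) gives $1/(h\kappa)\le\tau^\theta$ for small $\tau$.

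*Part (b).* By (a), $p\to\infty$. Moreover, $kr\le(1+\varepsilon)p$ eventually. Otherwise Chebyshev's inequality would give $\phi_k\to0$ along a subsequence, contradicting (11) and $\kappa=O(1/h)$. So eventually $N\le N'=\lceil xp/r\rceil$, where $x=(1+\varepsilon)^3/((1-\varepsilon)\theta_d)$. Since $r\to0$, Stirling's formula gives
$$C\tau\ge\phi_{N'}\ge\binom{N'}{p}r^p(1-r)^{N'}=e^{-p(\Phi(x)+o(1))}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

### 5.2 Sharpness on the Circle

Take the trapezoidal rule with $n\ge4$. The matrix $A$ is symmetric and circulant. Its eigenvalues are the sums, over residue classes modulo $n$, of the numbers $g_0=1$ and $g_l=\phi_{|l|}/(2|l|)$. For $A^{\rm dl}$, replace $g_l$ by $\phi_{|l|}/2$ for $l\ne0$. Hence
$$s(A)\ge\phi_{\lfloor n/2\rfloor}/n,\qquad s(A^{\rm dl})\ge\phi_{\lfloor n/2\rfloor}/2 .$$

*Theorem 1.* The scheme has scale $r$ once $nr\ge2\pi$, and $\mathcal E(z)=z^n/(1-z^n)$. On the circle of centers, the maximum of $|\mathcal E|$ is $\delta=q/(1-q)$, where $q=(1-r)^n$. For $\delta\le1$ we have $\phi_{\lfloor n/2\rfloor}\ge q^{1/2}\ge(\delta/2)^{1/2}$ and $nr\le\log(2/\delta)$. Thus
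$$s(A)\ge\frac{r\,(\delta/2)^{1/2}}{\log(2/\delta)},\qquad s(A^{\rm dl})\ge(\delta/8)^{1/2}.$$
Both bounds of Theorem 1 are optimal up to logarithms.

*Theorem 3.* Here $\tau=\frac12\sum_{i\ge1}\phi_{in}/i$. If $\phi_n\le1/2$, then $\phi_n/2\le\tau\le\phi_n$, and the largest eigenvalue is at most $1+4/n\le2$. The spectral condition number thus satisfies $\kappa\le2n/\phi_{\lfloor n/2\rfloor}$.

For fixed $p$ and small $\tau$, the bound $\phi_n\le Cq\log^p(1/q)$ gives
$$\kappa\le Ch^{-1}\tau^{-1/2}\log^{p/2}(1/\tau),$$
so the exponent in (a) is optimal.

For (b), take $p\ge3$, $n\ge4p$ and $r=2p/n$. A binomial variable with mean at most $p$ has median at most $p$, so $\phi_{\lfloor n/2\rfloor}\ge1/2$. Chernoff's bound gives $\phi_n\le(2/e)^p$. Therefore
$$\kappa\le4n,\qquad\tau\le e^{-p\Phi(2)},$$
which attains the constant in (b).

### 5.3 The Hexagonal Lattice

For comparison with Theorem 2, place the nodes on a hexagonal lattice in an infinite plane, with weights equal to the cell area. Let $t$ be the length of a shortest dual frequency, and assume $rt\ge1$.

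Poisson summation bounds the maximal error at height $r$ by $\delta\le Ce^{-rt}$. It also writes the symbol of $A$ as a sum, over a coset of the dual lattice, of terms that are at least $e^{-r|\xi|}/(2|\xi|)$. Every coset has a point with $|\xi|\le t/\sqrt3$. For small $\delta$, the symbol is therefore at least $cr\delta^{1/\sqrt3}/L$.

This flat model achieves the exponent $1/\sqrt3=0.577\ldots$, while Theorem 2 excludes exponents below $0.5219\ldots$. We have not determined the optimal exponent on surfaces.

## 6 Conclusions

Using a single grid, as in [1], ties the conditioning of the QBX matrix to the accuracy of its quadrature. Within the classes treated here and at fixed order, no choice of nodes, weights or radii removes this dependence. On curves, every two digits of quadrature accuracy cost one digit in $\|A^{-1}\|$, up to logarithms, and this rate is optimal. On surfaces with positive weights and equal radii, the cost is strictly higher.

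A perturbation of norm $s(A)$ makes $A$ singular. Hence, on a curve, an analysis that uses only the size of $\|A-A_\epsilon\|$ cannot guarantee an invertible single-layer $A_\epsilon$ unless this size is below $Cr\delta^{1/2}L^{2p+2}$. This is a worst-case statement, and a particular compression error may be more benign.

The bounds do not apply to the two-sided double layer with an explicit jump term, or to matrices with locally corrected entries. For the uncorrected single layer, Theorem 3 gives the minimum cost of avoiding the loss by raising the expansion order. The sharp exponent on surfaces, and the case of strongly graded radii, remain open.
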